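\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ps}{p_{\mathrm{success}}^{\mathcal{NC}(\rho)}}

\title{Ordinal Optimisation and the Noisy Secretary Problem:\\
A Short Proof of the Gaussian Copula Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the analytic lower bound of Chin, Rowe, Shames, Manzie and Ne\v{s}i\'{c} for the offline multiple noisy secretary problem under a Gaussian copula. The constants and the range of parameters are unchanged. The difficulty is to show that the minimum of a Gaussian sample is stochastically dominated by a specified Gaussian variable. Using only the fact that a minimum never exceeds an average, we reduce this to one scalar inequality, which follows from one crude tail estimate. The argument also avoids a faulty step in the original proof.
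\end{abstract}

\noindent\textbf{Keywords} Ordinal optimisation $\cdot$ Secretary problem $\cdot$ Gaussian copula $\cdot$ Stochastic dominance

\section{Introduction}

Choosing among candidates whose quality is imperfectly known is a recurring task in operations research. In the \textit{secretary problem} \cite{Gilbert1966}, the uncertainty comes from meeting the candidates one at a time, and in its noisy version \cite{Krieger2012} it also comes from errors of assessment. \textit{Ordinal optimisation} \cite{Ho1992} treats noisy selection by keeping the candidates with the best observed ranks, and by asking only that one of them be good enough.

Chin, Rowe, Shames, Manzie and Ne\v{s}i\'{c} \cite{Chin2021} combined these viewpoints in the \textit{offline multiple noisy secretary problem}. Their main result \cite[Theorem 4.1]{Chin2021} is a closed-form lower bound on the success probability under a Gaussian copula. It first appeared in their report \cite[Theorem 4.2]{Chin2019}, and they applied it to controller tuning in \cite{Chin2021b}. Theirs is the only proof we know of. It shows that the smallest of $n$ standard Gaussians is stochastically dominated by a particular Gaussian variable. For this, both distribution functions are estimated on each of three intervals, using the $Q$-function bounds of \cite{Wu2018, Chiani2003}. The estimates are then compared through two discriminant calculations and a growth-rate argument.

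Dominance of this kind is also known in Gaussian convexity. Following Kwapie\'{n} \cite{Kwapien1994}, Paouris and Valettas \cite[Remarks 2.4]{Paouris2018} deduce from Ehrhard's inequality \cite{Ehrhard1983} that a convex function of a Gaussian vector dominates a Gaussian variable centred at its median. That route rests on a deep theorem, and would still leave the median, and the density there, to be estimated.

In this paper, we prove the bound of \cite{Chin2021} from first principles. The idea of passing through a dominating Gaussian belongs to \cite{Chin2019, Chin2021}, and we retain it. Our contribution is the proof of dominance, which is where the work lies. We show that \textbf{dominance on the whole real line follows from a single scalar inequality}, without approximating either distribution function. Two ingredients are used, both folklore: the minimum of a sample is at most its average, and a tail probability is at least the mass of a unit interval inside the tail.

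Section \ref{sec:prelim} recalls the model. Section \ref{sec:gaussian} states the bound, explains the argument and records how far it extends, and Section \ref{sec:conclusion} concludes. The complete proof of the bound is in Appendix \ref{sec:proof_main}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $Q = 1 - \Phi$, with the conventions $\Phi^{-1}(1) = \infty$ and $\Phi(\infty) = 1$. The Gaussian law with mean $\mu$ and variance $\sigma^{2}$ is $\mathcal{N}(\mu, \sigma^{2})$. Logarithms are natural. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n \to \infty$. They may depend on the parameter $\omega$ below, but never on $m$, $\rho$ or $\alpha$.

\subsection{Setup}

The model is that of \cite{Chin2021}. Let $(Z_{1}, X_{1}), \dots, (Z_{n}, X_{n})$ be independent copies of a pair $(Z, X)$ with continuous marginal distribution functions $F_{Z}$ and $F_{X}$. Candidate $i$ has observed quality $Z_{i}$ and true quality $X_{i}$, and smaller values are better. Sort the observations as $Z_{1:n} \leq \dots \leq Z_{n:n}$, and let $X_{\langle i \rangle}$ be the true quality paired with $Z_{i:n}$. The first $m$ candidates in this order are kept.

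\begin{definition}[Success probability]
For $\alpha \in (0, 1]$, choose $x_{\alpha}^{*} \in (-\infty, \infty]$ with $\Pr(X \leq x_{\alpha}^{*}) = \alpha$, and set
\begin{equation}
p_{\mathrm{success}}(n, m, \alpha) := \Pr\left(\min_{1 \leq i \leq m} X_{\langle i \rangle} \leq x_{\alpha}^{*}\right).
\label{eq:success}
\end{equation}
\end{definition}

\subsection{Dependence Modelling}
\label{sec:dependence}

\begin{definition}[Gaussian copula]
The pair $(Z, X)$ has the Gaussian copula $\mathcal{NC}(\rho)$ if $\Phi^{-1}(F_{Z}(Z))$ and $\Phi^{-1}(F_{X}(X))$ are jointly Gaussian with correlation $\rho$. The probability \eqref{eq:success} is then written $\ps(n, m, \alpha)$.
\end{definition}

Almost surely, these monotone transformations change neither the ranking of the candidates nor the event of success. We may therefore take both marginals to be standard Gaussian, so that $x_{\alpha}^{*} = \Phi^{-1}(\alpha)$ and
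\begin{equation}
X_{i} = \rho Z_{i} + Y_{i},
\label{eq:regression}
\end{equation}
where the variables $Z_{i} \sim \mathcal{N}(0, 1)$ and $Y_{i} \sim \mathcal{N}(0, 1 - \rho^{2})$ are all independent. When $\rho = 1$, this means $Y_{i} = 0$.

\section{Gaussian Copula Success Probability}
\label{sec:gaussian}

\subsection{Analytic Lower Bound for Success Probability}

The result to be proved is the following.

\begin{theorem}[Analytic lower bound {\cite[Theorem 4.1]{Chin2021}}]
\label{thm:main}
Fix $\omega \in \left(0, \frac{\pi}{2}\right)$, and define
\begin{equation}
\mathfrak{c}_{1} = \frac{1}{2} - \frac{\omega}{\pi}, \qquad \mathfrak{c}_{2} = \frac{\cot\omega}{\pi - 2\omega},
\end{equation}
\begin{equation}
\mu_{n} = -\sqrt{\frac{\log(n\mathfrak{c}_{1})}{\mathfrak{c}_{2}}}, \qquad
\sigma_{n}^{2} = \frac{-\log\log 2}{2\mathfrak{c}_{2}\left(\log(n\mathfrak{c}_{1}) - \log\log 2\right)}.
\label{eq:parameters}
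\end{equation}
There is an integer $\widetilde{n}(\omega)$ such that
\begin{equation}
\ps(n, m, \alpha) \geq \ps(n, 1, \alpha) \geq \Phi\left(\frac{\Phi^{-1}(\alpha) - \rho\mu_{n}}{\sqrt{1 - \rho^{2} + \rho^{2}\sigma_{n}^{2}}}\right)
\label{eq:bound}
\end{equation}
whenever $n \geq \widetilde{n}(\omega)$, $m \in \{1, \dots, n\}$, $\rho \in (0, 1]$ and $\alpha \in (0, 1]$.
\end{theorem}

We describe the idea here, and give the proof in Appendix \ref{sec:proof_main}. In view of \eqref{eq:regression}, it is enough that $\mathcal{N}(\mu_{n}, \sigma_{n}^{2})$ stochastically dominate $Z_{1:n}$. Let $b_{n} = \mu_{n}/(1 - \sigma_{n})$ be the point where the distribution function of this Gaussian crosses $\Phi$. To the left of $b_{n}$, a single observation already gives the required comparison. To the right of $1$, the average of $k_{n} = O((\log n)^{2})$ observations gives it. Monotonicity bridges the two ranges, provided that
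\begin{equation}
Q(b_{n})^{n} \leq Q(1)^{k_{n}}.
\label{eq:condition_n}
\end{equation}
This holds with room to spare for large $n$. Indeed $\mathfrak{c}_{2} > 1/2$, so the expected number of observations below $b_{n}$ grows like a power of $n$.

The argument also repairs the original one. On the interval $[\mu_{n}, 0]$, the proof of \cite[Lemma C.4]{Chin2021} relies on the inequality
\begin{equation}
n\mathfrak{c}_{1}e^{-\mathfrak{c}_{2}z^{2}} \geq \mathfrak{c}_{2}\left(\frac{z - \mu_{n}}{\sigma_{n}}\right)^{2} - \log\mathfrak{c}_{1},
\end{equation}
which is justified there for fixed $z$ as $n \to \infty$. At the moving endpoint $z = \mu_{n}$, however, it reads $1 \geq -\log\mathfrak{c}_{1}$. This is false for every $n$ when $\mathfrak{c}_{1} < 1/e$, for example when $\omega = \pi/4$. No question of uniformity arises in \eqref{eq:condition_n}, which does not involve $z$.

\subsection{Range of Validity of the Lower Bound}

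The proof uses \eqref{eq:parameters} only through growth rates, so the particular numbers $\mathfrak{c}_{1}$ and $\log\log 2$ play no role. The next statement, which is not needed for Theorem \ref{thm:main}, shows that the argument finds the correct range of parameters on the logarithmic scale.

\begin{proposition}[Admissible means and variances]
\label{prop:range}
In place of \eqref{eq:parameters}, take any sequences $\mu_{n} \leq 0$ and $\sigma_{n} \in (0, 1)$ such that $\sigma_{n} \to 0$ and the limit
\begin{equation}
\kappa = \lim_{n \to \infty}\frac{\mu_{n}^{2}/2 - \log\sigma_{n}^{2}}{\log n}
\end{equation}
exists and is finite.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa < 1$, then for all large $n$, \eqref{eq:bound} holds simultaneously for all $m \in \{1, \dots, n\}$ and $\rho, \alpha \in (0, 1]$.
\item If $\kappa > 1$, then for all large $n$, \eqref{eq:bound} fails at $\rho = 1$ and $\alpha = \Phi(\mu_{n} + 1)$.
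\end{enumerate}
\end{proposition}

The choice \eqref{eq:parameters} has $\kappa = 1/(2\mathfrak{c}_{2})$, which sweeps out $(0, 1)$ as $\omega$ varies.

\section{Conclusion}
\label{sec:conclusion}

The lower bound of \cite{Chin2021} follows in full from comparing a minimum with an average and estimating one Gaussian tail probability. Theorem \ref{thm:main} makes no claim about the size of $\widetilde{n}(\omega)$, and we have not tried to make it small. At moderate sample sizes the sufficient condition \eqref{eq:condition_n} is conservative, and it does not replace the numerical check in \cite[Appendix D]{Chin2021}. An equally short argument giving a near-optimal threshold would be of interest.

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof_main}

We first reduce stochastic dominance to a scalar inequality.

\begin{lemma}
\label{lem:dominance}
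Let $\mu \leq 0$ and $0 < \sigma < 1$, and put $b = \mu/(1 - \sigma)$ and $k = \left\lceil (1 - \mu)^{2}/\sigma^{2} \right\rceil$. If $n$ is a positive integer with $Q(b)^{n} \leq Q(1)^{k}$, then
\begin{equation}
\Pr(Z_{1:n} > z) = Q(z)^{n} \leq Q\left(\frac{z - \mu}{\sigma}\right) \qquad \text{for all } z \in \mathbb{R}.
\label{eq:dominance}
\end{equation}
\end{lemma}

\begin{proof}
If $z \leq b$, then $(z - \mu)/\sigma \leq z$, and the claim follows from $Q(z)^{n} \leq Q(z)$. If $z > b$, put $y = \max\{z, 1\}$. We claim that
\begin{equation}
Q(z)^{n} \leq Q(y)^{k} \leq Q\big(\sqrt{k}\,y\big) \leq Q\left(\frac{z - \mu}{\sigma}\right).
\end{equation}
For $z \leq 1$, the first inequality follows from $Q(z) \leq Q(b)$ and the hypothesis. For $z > 1$ it says that $n \geq k$, which the hypothesis forces because $Q(1) < Q(b)$. The second holds because if $k$ independent standard Gaussians all exceed $y$, then so does their average, which has law $\mathcal{N}(0, 1/k)$. The third holds because $\sqrt{k}\,y \geq (y - \mu y)/\sigma \geq (z - \mu)/\sigma$.
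\end{proof}

Next we check the hypothesis of the lemma for the parameters \eqref{eq:parameters}. With $\theta = \pi/2 - \omega$, we have $2\mathfrak{c}_{2} = (\tan\theta)/\theta > 1$. Since $\log\log 2 < 0$, the product $\sigma_{n}^{2}\log n$ tends to a positive constant. So for large $n$ we have $\mu_{n} \leq 0$ and $0 < \sigma_{n} < 1$, and the corresponding values of $b$ and $k$ satisfy
\begin{equation}
b_{n}^{2} = (1 + o(1))\frac{\log n}{\mathfrak{c}_{2}}, \qquad k_{n} = O\left((\log n)^{2}\right).
\end{equation}
As $b_{n} \leq 0$, integrating $\phi$ over $[b_{n} - 1, b_{n}]$ gives $\Phi(b_{n}) \geq \phi(b_{n} - 1) = n^{-1/(2\mathfrak{c}_{2}) + o(1)}$. Hence
\begin{equation}
Q(b_{n})^{n} \leq e^{-n\Phi(b_{n})} \leq \exp\left(-n^{1 - 1/(2\mathfrak{c}_{2}) + o(1)}\right) \leq Q(1)^{k_{n}}
\end{equation}
for all $n$ from some $\widetilde{n}(\omega)$ onwards, because a positive power of $n$ outgrows $(\log n)^{2}$. Nothing so far involves $m$, $\rho$ or $\alpha$.

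Finally, let $n \geq \widetilde{n}(\omega)$. The left inequality in \eqref{eq:bound} is an inclusion of events. For $\alpha = 1$ all three terms equal one, so let $\alpha < 1$ and $x = \Phi^{-1}(\alpha)$. The index of the smallest observation depends only on $Z_{1}, \dots, Z_{n}$. Thus \eqref{eq:regression} gives $X_{\langle 1 \rangle} = \rho Z_{1:n} + Y$, where $Y \sim \mathcal{N}(0, 1 - \rho^{2})$ is independent of $Z_{1:n}$. Take $\widehat{Z} \sim \mathcal{N}(\mu_{n}, \sigma_{n}^{2})$ independent of $Y$. Conditioning on $Y$ and applying \eqref{eq:dominance} at $z = (x - Y)/\rho$, we obtain
\begin{equation}
\ps(n, 1, \alpha) = \Pr(\rho Z_{1:n} + Y \leq x) \geq \Pr\big(\rho\widehat{Z} + Y \leq x\big) = \Phi\left(\frac{x - \rho\mu_{n}}{\sqrt{1 - \rho^{2} + \rho^{2}\sigma_{n}^{2}}}\right),
\end{equation}
which is the right inequality in \eqref{eq:bound}. \qed

\subsection{Proof of Proposition \ref{prop:range}}

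The assumptions give $\mu_{n}^{2} = O(\log n)$. Consequently, any sequence $u_{n} = \mu_{n} + o(\sqrt{\log n})$ satisfies
\begin{equation}
n\sigma_{n}^{2}\phi(u_{n}) = n^{1 - \kappa + o(1)}.
\label{eq:kappa}
\end{equation}

For (a), define $b_{n}$ and $k_{n}$ as in Lemma \ref{lem:dominance}, and take $u_{n} = b_{n} - 1$. Since $k_{n}\sigma_{n}^{2} = O(\log n)$, \eqref{eq:kappa} gives $n\Phi(b_{n})/k_{n} \geq n\phi(u_{n})/k_{n} \to \infty$. Thus $Q(b_{n})^{n} \leq e^{-n\Phi(b_{n})} \leq Q(1)^{k_{n}}$ for large $n$, and the last paragraph of Appendix \ref{sec:proof_main} applies unchanged.

For (b), take $u_{n} = \mu_{n} + 1 \leq 1$. At $\rho = 1$ and $\alpha = \Phi(u_{n})$, the right inequality in \eqref{eq:bound} reads $Q(u_{n})^{n} \leq Q(1/\sigma_{n})$. By the Chernoff bound $Q(t) \leq e^{-t^{2}/2}$ for $t \geq 0$, it would imply
\begin{equation}
\frac{1}{2} \leq -n\sigma_{n}^{2}\log Q(u_{n}) \leq n\sigma_{n}^{2}\,\frac{\Phi(u_{n})}{Q(u_{n})} \leq \frac{\Phi(1)}{Q(1)\phi(1)}\,n\sigma_{n}^{2}\phi(u_{n}).
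\end{equation}
The last step uses that $\Phi(u)/\phi(u) = \int_{0}^{\infty}e^{us - s^{2}/2}\,\mathrm{d}s$ increases with $u$. By \eqref{eq:kappa} the right-hand side tends to zero, so \eqref{eq:bound} fails for all large $n$. \qed

\end{document}
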